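\documentclass[draftcls,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{Non-uniqueness of minimal realizations of the dynamical structure function and the limits of network reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transfer function has one minimal realization up to a change of coordinates. A dynamical structure function, which also records the network between the measured states, can have many. This paper studies how large this ambiguity can be, with no assumption on poles or zeros. Let $h\ge1$ and $g$ be the numbers of hidden states and of uncontrollable modes of a minimal realization, and identify realizations that differ by a change of hidden coordinates. We show that the minimal realizations form at most $\binom{h+g}{g}$ explicit families, and that they all have the same self-loops outside a single set of at most $h+g$ measured states. Examples attain the first bound whenever $g\le h+1$, and the second for every $g$. For transfer functions of full row rank, the exact worst cases are $\binom{2h}{h}$ families and $2h$ measured states. If the transfer function merely has no zero row and the minimal realizations are finite in number, then there are fewer than $(9/2)^h$ of them, however many states are measured. The base of this last bound cannot be lowered below $4$.
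\end{abstract}

\section{Introduction}
In most biological and engineered networks only some of the states can be measured. Dynamical structure functions were introduced in \cite{GW} to describe the causal relations between these states without committing to a model of the hidden ones. When such a model is wanted, for instance to decide what to measure next, the natural candidate is a state-space realization of least order. This order is called the structural degree in \cite{Yeung}.

Yuan, Stan, Warnick and Gon\c{c}alves \cite{YSWG} constructed a minimal realization when the poles are simple and there are no zeros, by solving a maximum clique problem. Yuan, Glover and Gon\c{c}alves \cite{YGG} went on to consider zeros that are distinct from the poles, and \cite{TCNS} treats a related class and emphasizes that a minimal realization may need uncontrollable modes. These procedures aim at one minimal realization. There can be others: the main example of \cite{YSWG} displays four networks, and non-uniqueness is noted again in \cite[Remark~8]{YGG}. By \cite[Proposition~1]{YSWG}, all realizations share the direct links between distinct measured states and the direct links from the inputs. That result leaves the self-loops and the hidden dynamics undetermined.

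A feature of one minimal realization says little about the network if another minimal realization lacks it. We therefore ask how much more than the direct links is determined by minimality. To our knowledge, neither a description of all minimal realizations nor a bound on their number has been given. We answer in terms of the number $h\ge1$ of hidden states and the number $g$ of uncontrollable modes of a minimal realization. Repeated poles, complex poles and zeros are all allowed.

First, up to a change of hidden coordinates, the minimal realizations form at most $\binom{h+g}{g}$ families, each parametrized by freely chosen monic polynomials (Theorem~\ref{th:count}). For every $g\le h+1$ we construct a stable dynamical structure function with two measured states and exactly $\binom{h+g}{g}$ minimal realizations, no two of which have the same hidden spectrum.

Second, the ambiguity is confined to at most $h+g$ measured states (Theorem~\ref{th:local}). Every other measured state has the same self-loop, and in particular the same decay rate, in all minimal realizations. This bound is attained for every $h\ge1$ and $g\ge0$. When the transfer function has full row rank we have $g\le h$, and the exact worst cases of the two results are $\binom{2h}{h}$ and $2h$.

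Third, when there are few inputs, $g$ can grow with the number of measured states. We show that if the transfer function has no zero row and there are finitely many minimal realizations, then there are still at most $\frac23(9/2)^h$ of them (Theorem~\ref{th:finite}). Our examples reach $\binom{2h+1}{h}$, so in this case the worst-case growth rate lies between $4$ and $9/2$. We do not determine it exactly.

The reduction to a diagonal scaling problem is taken from \cite{YSWG,YGG}. The new ingredient is to compare all optimal scalings through their greatest common divisor and least common multiple. The first result then follows from a Pascal recursion, as in the Erd\H{o}s--Szekeres bound on Ramsey numbers \cite{ES}. The other two use an exchange argument modeled on Hajnal's lemma \cite{Hajnal,LM}, which states that the sizes of the union and the intersection of a nonempty collection of maximum cliques add up to at least twice the clique number. We prove everything that we use, apart from standard facts on realizations and Smith--McMillan forms \cite{Kailath}.

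Section~\ref{sec:model} sets up the problem. Section~\ref{sec:main} describes the set of minimal realizations and gives the upper bounds. Section~\ref{sec:examples} constructs the extremal examples and completes the example of \cite{YSWG}. Section~\ref{sec:conclusions} concludes, and the Appendix contains the induction behind Theorem~\ref{th:finite}.

\section{System Model}\label{sec:model}
We study real linear systems
\begin{equation}\label{eq:sys}
\begin{bmatrix}\dot y\\ \dot z\end{bmatrix}
=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}
\begin{bmatrix}y\\z\end{bmatrix}
+\begin{bmatrix}B_1\\B_2\end{bmatrix}u,
\end{equation}
with measured states $y\in\mathbb{R}^p$, hidden states $z$ and inputs $u\in\mathbb{R}^m$. Eliminating $z$ in the Laplace domain leaves $sy=Wy+Vu$, where
\begin{equation}\label{eq:WV}
[W~~V]=[A_{11}~~B_1]+A_{12}(sI-A_{22})^{-1}[A_{21}~~B_2].
\end{equation}
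Let $R$ be the diagonal part of $W$. Its entries are the self-loops of the measured states, including the feedback that passes through hidden states. The \emph{dynamical structure function} of \eqref{eq:sys} is the pair
\begin{equation}\label{eq:QP}
Q=(sI-R)^{-1}(W-R),\qquad P=(sI-R)^{-1}V.
\end{equation}
The transfer function is $G=(I-Q)^{-1}P$, and $\deg G$ denotes its McMillan degree.

From now on, $[Q,P]$ is any given pair of strictly proper real rational matrices of sizes $p\times p$ and $p\times m$, with $Q$ zero on the diagonal.

\begin{definition}
A \emph{realization} of $[Q,P]$ is a system \eqref{eq:sys} that satisfies \eqref{eq:QP}. It is \emph{minimal} if it has the least possible number $h$ of hidden states. Realizations that differ by a change of coordinates $z\mapsto Tz$ are counted as one. We put
\[
g=p+h-\deg G .
\]
\end{definition}

\begin{definition}
The measured state $i$ is \emph{ambiguous} if two minimal realizations have different self-loops $R_{ii}$. The number of ambiguous states is denoted by $j$.
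\end{definition}

If state $i$ is not ambiguous, then \eqref{eq:QP} shows that the whole $i$th row of $[W~~V]$ is the same in all minimal realizations. In particular, so is the diagonal entry $A_{11}[i,i]=R_{ii}(\infty)$.

Let $\cD$ be the group of matrices $N=\diag(N_1,\dots,N_p)$ whose diagonal entries are quotients of monic real polynomials. For a nonzero rational function $f$, let $|f|$ be the degree of its numerator minus the degree of its denominator, and put $|N|=\sum_i|N_i|$. Cardinalities are denoted by $\#$, and $t^+=\max(t,0)$. We call $N\in\cD$ \emph{admissible} if $|N_i|=1$ for all $i$. This holds exactly when $N=sI-R$ with $R$ diagonal and proper. Set
\[
M=[I-Q~~{-P}],
\]
and for $N\in\cD$ let $\pi(N)$ be the number of finite poles of $NM$, counted with their Smith--McMillan multiplicities.

The following is the reduction of \cite{YSWG,YGG} in the form that we need.

\begin{proposition}\label{prop:bij}
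The number $h$ is the minimum of $\pi(N)$ over admissible $N$. The assignment $N=sI-R$ is a bijection from the minimal realizations onto
\[
\cO=\{N\text{ admissible}:\ \pi(N)=h\}.
\]
\end{proposition}
\begin{IEEEproof}
Let $N=sI-R$ be admissible. A system realizes $[Q,P]$ with self-loops $R$ if and only if $W=R+NQ$ and $V=NP$, that is, $[sI-W~~{-V}]=NM$. These $W$ and $V$ are proper, and $[W~~V]$ has McMillan degree $\pi(N)$. The least size of $A_{22}$ in \eqref{eq:WV} is therefore $\pi(N)$. By the state-space isomorphism theorem, a realization \eqref{eq:WV} of this size is unique up to $z\mapsto Tz$.
\end{IEEEproof}

\begin{remark}\label{rem:g}
In a minimal realization $(A_{22},A_{12})$ is observable, so \eqref{eq:sys} is observable from $y$ \cite{YGG}. Hence $g$ is the number of its uncontrollable modes. If $G$ has full row rank, then $\deg G\ge p$ because $G$ is strictly proper, and so $g\le h$.
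\end{remark}

\begin{example}\label{ex:star}
Let $Q=0$, and let $P$ be a single column with all $p$ entries equal to $1/((s+1)(s+2))$. For any admissible $N$, the matrix $V=NP$ is strictly proper and nonzero, so $h\ge1$. The systems
\[
\dot y_i=-y_i+z,\quad \dot z=-2z+u
\qquad\text{and}\qquad
\dot y_i=-2y_i+z,\quad \dot z=-z+u
\]
are therefore both minimal. Here $h=1$ and $g=p-1$, and the two systems disagree on all $p=h+g$ diagonal entries of $A_{11}$.
\end{example}

\section{Bounds on the set of $[Q,P]$ minimal realizations}\label{sec:main}
Call $E\in\cD$ \emph{elementary} if one of its diagonal entries is a monic irreducible real polynomial and the others are $1$. Every $N\in\cD$ is a unique finite product of integer powers of elementary matrices. We write $N\preceq N'$ if $N^{-1}N'$ is polynomial, and $N\prec N'$ if moreover $N\ne N'$. The greatest common divisor $N\wedge N'$ and the least common multiple $N\vee N'$ are obtained by taking the smaller and the larger of each pair of exponents.

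We count zeros as well as poles. Define
\begin{equation}\label{eq:zeta}
\zeta(N)=\pi(N)+|N|-\deg G .
\end{equation}
Then $\zeta(N)\ge g$ for admissible $N$, with equality exactly on $\cO$. For a nonempty set $J$ of measured states with complement $\bar J$, let
\[
G_J=(I-Q_{JJ})^{-1}[Q_{J\bar J}~~P_J],
\]
where $P_J$ consists of the rows of $P$ in $J$. This is the transfer function of the states in $J$ when the other measured states are treated as inputs. It equals $G$ when $J=\{1,\dots,p\}$.

\begin{lemma}\label{lem:basic}
Let $N,N'\in\cD$, and let $E$ be elementary.
\begin{enumerate}
\item[(a)] $\pi(N)-\pi(EN)$ is either $0$ or $|E|$. Thus $\pi$ is nonincreasing and $\zeta$ is nondecreasing for $\preceq$.
\item[(b)] $\pi(N\wedge N')+\pi(N\vee N')\le\pi(N)+\pi(N')$, and the same holds for $\zeta$.
\item[(c)] $\zeta(N)$ is the number of finite zeros of $NM$, so $\zeta(N)\ge0$. Moreover, $\pi(N)+\sum_{i\in J}|N_i|\ge\deg G_J$ for every nonempty $J$.
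\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\cT(N)$ be the real vector space of strictly proper parts of $vNM$, where $v$ ranges over polynomial row vectors. If $C_0(sI-A_0)^{-1}B_0$ is a minimal realization of the strictly proper part of $NM$, then $\xi\mapsto\xi(sI-A_0)^{-1}B_0$ is a bijection from constant row vectors onto $\cT(N)$. Hence $\dim\cT(N)=\pi(N)$. Multiplication modulo polynomials makes $\cT(N)$ an $\mathbb{R}[s]$-module, and $N\preceq N'$ implies $\cT(N')\subseteq\cT(N)$.

(a) Let $E$ have the irreducible entry $\theta$ in position $i$. The module $\cT(N)/\cT(EN)$ is generated by the class of the $i$th row of $NM$ and is annihilated by $\theta$. It is therefore zero or isomorphic to the field $\mathbb{R}[s]/(\theta)$.

(b) B\'ezout's identity gives $\cT(N\wedge N')=\cT(N)+\cT(N')$, and we have $\cT(N\vee N')\subseteq\cT(N)\cap\cT(N')$. Taking dimensions proves the inequality for $\pi$. It passes to $\zeta$ because $|N\wedge N'|+|N\vee N'|=|N|+|N'|$.

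(c) Take a left coprime polynomial factorization $G_J=D^{-1}F$, so that $|\det D|=\deg G_J$. After a permutation of columns, the rows of $NM$ in $J$ form the matrix $K[D~~{-F}]$, where $K=\diag(N_i)_{i\in J}(I-Q_{JJ})D^{-1}$. Since $[D~~{-F}]$ extends to a unimodular matrix, these rows have the same Smith--McMillan invariants as $K$. Their number of finite zeros minus their number of finite poles is thus
\[
|\det K|=\sum_{i\in J}|N_i|-\deg G_J .
\]
Taking all rows gives the first assertion. The second follows because a submatrix of $NM$ has at most $\pi(N)$ finite poles.
\end{IEEEproof}

We now analyze $\cO$ in four steps.

\medskip
\noindent\emph{\textbf{Step 1:} Parametrize all minimal realizations.}

Any $Y\in\cD$ can be made admissible by correcting the degrees of its entries. Let the \emph{family} $\cF(Y)$ consist of the matrices $N$ with
\[
N_i=\begin{cases}Y_i\,\sigma_i&\text{if }|Y_i|\le1,\\ Y_i/\sigma_i&\text{if }|Y_i|>1,\end{cases}
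\]
where $\sigma_i$ is any monic real polynomial of the degree that makes $|N_i|=1$. This family is $\{Y\}$ if $Y$ is admissible, and it is infinite otherwise. By Lemma~\ref{lem:basic}(a), each of its members satisfies $\pi(N)\le c(Y)$, where
\[
c(Y)=\pi(Y)+\sum_i(|Y_i|-1)^+ .
\]
Consequently, for all $Y\in\cD$,
\begin{equation}\label{eq:c}
c(Y)\ge h,\qquad\text{and}\qquad c(Y)=h\ \Longrightarrow\ \cF(Y)\subseteq\cO .
\end{equation}

\begin{definition}
A matrix $C\in\cD$ is \emph{locked} if every elementary division creates a pole and every elementary multiplication creates a zero, that is,
\[
\pi(E^{-1}C)>\pi(C)\quad\text{and}\quad\zeta(EC)>\zeta(C)\quad\text{for all elementary }E.
\]
A \emph{core} is a locked matrix with $c(C)=h$.
\end{definition}

\begin{proposition}\label{prop:param}
The set $\cO$ is the union of the families $\cF(C)$ over all cores $C$. If $\cO$ is finite, its elements are exactly the cores.
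\end{proposition}
\begin{IEEEproof}
These families lie in $\cO$ by \eqref{eq:c}. Conversely, start from $C=N\in\cO$. If $C$ is not locked, then by Lemma~\ref{lem:basic}(a) at least one of two moves is available. We can replace $C$ by some $EC$, lowering $\pi$ by $|E|$ and leaving $\zeta$ unchanged, or by some $E^{-1}C$, lowering $\zeta$ by $|E|$ and leaving $\pi$ unchanged. Each move lowers the nonnegative integer $\pi+\zeta$, so we arrive at a locked $C$.

Write $C_i=N_i\mu_i/\nu_i$, where the monic polynomials $\mu_i$ and $\nu_i$ collect the moves of the first and second kind. Then $\pi(C)=h-\sum_i|\mu_i|$, and
\[
h\le c(C)=h-\sum_i|\mu_i|+\sum_i(|\mu_i|-|\nu_i|)^+=h-\sum_i\min(|\mu_i|,|\nu_i|).
\]
So $c(C)=h$, and for each $i$ either $\mu_i=1$ or $\nu_i=1$. This says that $C$ is a core and $N\in\cF(C)$. If $\cO$ is finite, then $\cF(C)=\{C\}$ for every core.
\end{IEEEproof}

\medskip
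\noindent\emph{\textbf{Step 2:} Count the families.}

For a finite nonempty $\cX\subset\cD$, let $L_\cX$ and $U_\cX$ be the greatest common divisor and the least common multiple of its members, and put
\[
h_\cX=h-\pi(U_\cX),\qquad g_\cX=g-\zeta(L_\cX).
\]
Informally, these count the poles and the zeros that are not common to all members of $\cX$. Both are nondecreasing under inclusion, and $h_\cX\le h$, $g_\cX\le g$. A matrix with $c(C)=h$ has $\pi(C)\le h$ and, by \eqref{eq:zeta}, $\zeta(C)\le c(C)+p-\deg G=g$. Hence $h_\cX,g_\cX\ge0$ whenever $\cX$ consists of cores or of elements of $\cO$.

\begin{lemma}\label{lem:split}
Let $\cX$ be a finite nonempty set of locked matrices.
\begin{enumerate}
\item[(a)] If $N\prec U_\cX$, then $\pi(N)>\pi(U_\cX)$. If $L_\cX\prec N$, then $\zeta(N)>\zeta(L_\cX)$.
\item[(b)] If $\#\cX\ge2$, then $\cX$ can be partitioned into nonempty sets $\cX_1,\cX_2$ with $h_{\cX_1}<h_\cX$ and $g_{\cX_2}<g_\cX$.
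\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Write $L=L_\cX$ and $U=U_\cX$.

(a) By monotonicity it suffices to treat $N=E^{-1}U$ and $N=EL$ with $E$ elementary. Choose $C\in\cX$ with the largest exponent of $E$. Then $(E^{-1}U)\wedge C=E^{-1}C$ and $(E^{-1}U)\vee C=U$, so Lemma~\ref{lem:basic}(b) gives
\[
\pi(E^{-1}U)-\pi(U)\ge\pi(E^{-1}C)-\pi(C)>0 .
\]
If instead $C$ has the smallest exponent of $E$, then $(EL)\wedge C=L$ and $(EL)\vee C=EC$. Hence $\zeta(EL)-\zeta(L)\ge\zeta(EC)-\zeta(C)>0$.

(b) Choose $E$ whose exponent is not constant on $\cX$. Let $\cX_2$ consist of the members with the largest exponent, and $\cX_1$ of the others. Then $U_{\cX_1}\prec U$ and $L\prec L_{\cX_2}$, and (a) applies.
\end{IEEEproof}

\begin{theorem}\label{th:count}
The minimal realizations of $[Q,P]$ form at most $\binom{h+g}{g}$ families $\cF(C)$. If $G$ has full row rank, they form at most $\binom{2h}{h}$ families.
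\end{theorem}
\begin{IEEEproof}
We show by induction on $\#\cX$ that every finite nonempty set of cores satisfies $\#\cX\le\binom{h_\cX+g_\cX}{g_\cX}$. This is clear for one core. Otherwise, split $\cX$ by Lemma~\ref{lem:split}(b), which also shows that $h_\cX,g_\cX\ge1$. Since $\binom{a+b}{b}$ is nondecreasing in $a$ and in $b$,
\[
\#\cX=\#\cX_1+\#\cX_2\le\binom{h_\cX-1+g_\cX}{g_\cX}+\binom{h_\cX+g_\cX-1}{g_\cX-1}=\binom{h_\cX+g_\cX}{g_\cX}.
\]
There are thus at most $\binom{h+g}{g}$ cores. Proposition~\ref{prop:param} and Remark~\ref{rem:g} finish the proof.
\end{IEEEproof}

\begin{remark}
If $g=0$, there is a single family. This is the case when $P$ is square, diagonal and nonsingular, that is, when each measured state has an input that acts on it alone. Indeed, we can then choose an admissible $N$ such that each $N_iP_{ii}$ is the reciprocal of a polynomial. The matrix $NM$ has a polynomial right inverse and hence no finite zeros, so $g\le\zeta(N)=0$.
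\end{remark}

\medskip
\noindent\emph{\textbf{Step 3:} Bound the number of ambiguous states.}

For a finite nonempty $\cX\subseteq\cO$, let $J_\cX$ be the set of positions at which the members of $\cX$ do not all agree. Since the members are admissible,
\begin{equation}\label{eq:J}
J_\cX=\{i:\ |(U_\cX)_i|>1\}.
\end{equation}
Define
\[
\Delta_\cX=h_\cX+g_\cX-\#J_\cX .
\]
This number depends only on $L_\cX$ and $U_\cX$, and it is zero if $\#\cX=1$. The next lemma is the counterpart of Hajnal's lemma.

\begin{lemma}\label{lem:exchange}
Let $\cX\subseteq\cO$ be finite and nonempty, and let $N\in\cO$.
\begin{enumerate}
\item[(a)] $\Delta_{\cX\cup\{N\}}\ge\Delta_\cX$. Hence $\Delta$ is nonnegative and nondecreasing under inclusion.
\item[(b)] Suppose that equality holds in (a) and that $\cO$ is finite. Then $Y=(N\vee L_\cX)\wedge U_\cX$ belongs to $\cO$, and $Y_i=N_i$ for all $i\in J_\cX$.
\end{enumerate}
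\end{lemma}
\begin{IEEEproof}
Write $L,U,J,\Delta$ for the data of $\cX$ and $\hat L,\hat U,\hat J,\hat\Delta$ for those of $\cX\cup\{N\}$. Thus $\hat L=L\wedge N$ and $\hat U=U\vee N$. Let $Y=(N\vee L)\wedge U$. Two applications of Lemma~\ref{lem:basic}(b) give
\begin{align*}
\pi(\hat L)+\pi(N\vee L)&\le h+\pi(L),\\
\pi(Y)+\pi(\hat U)&\le\pi(N\vee L)+\pi(U).
\end{align*}
Adding them, we obtain
\begin{equation}\label{eq:two}
\pi(L)-\pi(\hat L)+\pi(U)-\pi(\hat U)\ge\pi(Y)-h .
\end{equation}
Put $a_i=|L_i|-|\hat L_i|\ge0$ and $b_i=|\hat U_i|-|U_i|\ge0$. The exponents of $\hat L$, $Y$ and $\hat U$ are the minimum, the median and the maximum of the exponents of $L$, $N$ and $U$. Therefore $\hat LY\hat U=LNU$, and
\begin{equation}\label{eq:degY}
|Y_i|=1+a_i-b_i,\qquad \pi(Y)=c(Y)-\sum_i(a_i-b_i)^+ .
\end{equation}
By \eqref{eq:zeta}, $\zeta(L)-\zeta(\hat L)=\pi(L)-\pi(\hat L)+\sum_ia_i$. Together with \eqref{eq:two} and \eqref{eq:degY}, this gives
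\[
\hat\Delta-\Delta\ge c(Y)-h+\sum_i\min(a_i,b_i)-\#(\hat J\setminus J).
\]
If $i\notin J$, then $Y_i=L_i=U_i$ has degree one, so $a_i=b_i$. If moreover $i\in\hat J$, then $b_i\ge1$ by \eqref{eq:J}. It follows that
\begin{equation}\label{eq:gain}
\hat\Delta-\Delta\ge\bigl(c(Y)-h\bigr)+\sum_{i\in J}\min(a_i,b_i).
\end{equation}
The right side is nonnegative by \eqref{eq:c}, which proves (a).

In case of equality, every term on the right of \eqref{eq:gain} vanishes. Then $\cF(Y)\subseteq\cO$ by \eqref{eq:c}. If $\cO$ is finite, $Y$ must be admissible, so $Y\in\cO$ and $a_i=b_i$ for all $i$. For $i\in J$ we conclude that $a_i=b_i=0$. Thus $\hat L_i=L_i$ and $\hat U_i=U_i$, and $\hat LY\hat U=LNU$ gives $Y_i=N_i$.
\end{IEEEproof}

\begin{theorem}\label{th:local}
At most $h+g$ measured states are ambiguous. If $G$ has full row rank, at most $2h$ are.
\end{theorem}
\begin{IEEEproof}
Suppose $j\ge1$. For each ambiguous state choose two members of $\cO$ that differ there, and let $\cX$ be the set of all chosen matrices. Then $\#J_\cX=j$, and $\Delta_\cX\ge0$ gives $j\le h_\cX+g_\cX\le h+g$. The second assertion follows from Remark~\ref{rem:g}.
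\end{IEEEproof}

\medskip
\noindent\emph{\textbf{Step 4:} Remove the dependence on $g$.}

In Example~\ref{ex:star} the number $g$ is large while $h=1$, so Theorem~\ref{th:count} gives no bound in terms of $h$ alone. The quantity $\Delta$ is better behaved. We claim that if $\cO$ is finite, then
\begin{equation}\label{eq:claim}
\#\cX\le2^{h_\cX}(3/2)^{\Delta_\cX}\qquad\text{for every nonempty }\cX\subseteq\cO .
\end{equation}
The claim is proved in the Appendix.

\begin{theorem}\label{th:finite}
Suppose that $[Q,P]$ has finitely many minimal realizations. Then their number is at most $2^h(3/2)^{h+g-j}$. If moreover $h\ge1$ and $G$ has no zero row, their number is at most $\frac23(9/2)^h$.
\end{theorem}
\begin{IEEEproof}
The first bound is \eqref{eq:claim} with $h_\cO\le h$ and $\Delta_\cO\le h+g-j$.

For the second, let $J=J_\cO$ and $L=L_\cO$. If $J$ is empty, there is one minimal realization. Otherwise $G_J\ne0$. Indeed, $G_J=0$ would give $Q_{J\bar J}=0$ and $P_J=0$, and then $(I-Q)G=P$ would force the rows of $G$ in $J$ to vanish. As $G_J$ is strictly proper, $\deg G_J\ge1$. Since $|L_i|=1$ for $i\notin J$, Lemma~\ref{lem:basic}(c) yields
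\[
g_\cO=h+p-\pi(L)-|L|=h+j-\Bigl(\pi(L)+\sum_{i\in J}|L_i|\Bigr)\le h+j-1 .
\]
Hence $\Delta_\cO\le2h-1$, and \eqref{eq:claim} gives $\#\cO\le2^h(3/2)^{2h-1}=\frac23(9/2)^h$.
\end{IEEEproof}

\section{Extremal and illustrative examples}\label{sec:examples}

\begin{example}\label{ex:pair}
Fix integers $k\ge1$ and $0\le r\le k+1$. We construct $[Q,P]$ with $p=2$, $h=k$ and $g=r$ that has exactly $\binom{k+r}{r}$ minimal realizations. Let
\[
\alpha=\prod_{t=0}^{k}(s+2t+1),\qquad \beta=\prod_{t=0}^{k}(s+2t+2),\qquad H=\begin{bmatrix}1&1\\1&-2\end{bmatrix}.
\]
Let $\alpha_0=\alpha/(s+1)$, and let $\beta_0$ be a monic divisor of $\beta$ of degree $r$. Put
\[
D=H\diag(\alpha,\beta)H^{-1}=\frac13\begin{bmatrix}2\alpha+\beta&\alpha-\beta\\2\alpha-2\beta&\alpha+2\beta\end{bmatrix},
\qquad F=H\diag(\alpha_0,\beta_0).
\]
If $r=k+1$, delete the second column of $F$. Define
\[
[I-Q~~P]=\diag(D_{11},D_{22})^{-1}[D~~F].
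\]
The entries $D_{11}$ and $D_{22}$ are monic of degree $k+1$, and all other entries of $[D~~F]$ have degree at most $k$. So $Q$ and $P$ are strictly proper. The polynomials $D_{11}$ and $D_{22}$ are coprime, and each changes sign on every interval $[-2t-2,-2t-1]$ with $0\le t\le k$. The poles of $[Q,P]$ are therefore real, negative and simple. The transfer function is
\[
G=D^{-1}F=H\diag\Bigl(\frac1{s+1},\frac{\beta_0}{\beta}\Bigr),
\]
with the second column deleted if $r=k+1$. In either case $\deg G=k+2-r$ and $G$ has no zero row. For $r\le k$ it is nonsingular.

We can write $[D~~{-F}]=H\diag(\alpha_0,\beta_0)M_0$, where
\[
M_0=\bigl[\diag(s+1,\beta/\beta_0)H^{-1}~~{-I}\bigr]
\]
and the last column is deleted if $r=k+1$. In either case $M_0$ has rank two at every $s\in\mathbb{C}$. Since $\alpha_0$ and $\beta_0$ are coprime, neither row of $[D~~{-F}]$ vanishes anywhere. The greatest common divisor of its $2\times2$ minors is $\omega=\alpha_0\beta_0$, which has $k+r$ distinct real roots.

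Let $N$ be admissible and put $f_i=N_i/D_{ii}$, so that $NM=\diag(f_1,f_2)[D~~{-F}]$. Let $x_i(\lambda)$ be the order of the pole of $f_i$ at $\lambda\in\mathbb{C}$, negative at a zero. Then $\sum_\lambda x_i(\lambda)=k$. The multiplicity of a pole of a rational matrix is the largest order of that pole among its minors. Hence
\[
\pi(N)=\sum_\lambda\max\{0,\ x_1(\lambda),\ x_2(\lambda),\ x_1(\lambda)+x_2(\lambda)-\varepsilon(\lambda)\}\ \ge\ k,
\]
where $\varepsilon$ is $1$ at the roots of $\omega$ and $0$ elsewhere. Equality holds if and only if every maximum equals both $x_1(\lambda)$ and $x_2(\lambda)$, that is, $0\le x_1(\lambda)=x_2(\lambda)\le\varepsilon(\lambda)$ for all $\lambda$. Thus $h=k$, $g=r$, and
\[
\cO=\bigl\{\delta^{-1}\diag(D_{11},D_{22}):\ \delta\text{ a monic divisor of }\omega\text{ of degree }k\bigr\}.
\]
This set has $\binom{k+r}{r}$ elements.

The realization that belongs to $\delta$ has $\det(sI-A_{22})=\delta$, so the hidden spectra are all different. Its state matrix has characteristic polynomial $\delta\det(sI-W)=\alpha\beta/\delta$. Every one of these realizations is therefore stable, and imposing stability removes none of the ambiguity.
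\end{example}

\begin{proposition}\label{prop:sharp}
Let $h\ge1$.
\begin{enumerate}
\item[(a)] The bound $\binom{h+g}{g}$ of Theorem~\ref{th:count} is attained for every $0\le g\le h+1$. The bound $\binom{2h}{h}$ is attained with $G$ nonsingular.
\item[(b)] The bound $h+g$ of Theorem~\ref{th:local} is attained for every $g\ge0$. The bound $2h$ is attained with $G$ nonsingular. In both cases the entry $A_{11}[i,i]$ itself varies at every ambiguous state $i$.
\item[(c)] The first bound of Theorem~\ref{th:finite} is attained for each value $0,\dots,h$ of $h+g-j$. Under the hypotheses of the second bound, there can be $\binom{2h+1}{h}$ minimal realizations.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Part (a) and the last assertion of (c) are Example~\ref{ex:pair}. For the rest we use block diagonal sums of dynamical structure functions. McMillan degrees add over blocks, so $h$, $g$ and $j$ add, and $\cO$ is the product of the sets that belong to the blocks.

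For (b), take $h$ copies of Example~\ref{ex:star} with $h+g$ measured states in total. For nonsingular $G$, take $h$ copies of Example~\ref{ex:pair} with $k=r=1$. In each copy the two choices of $\delta$ are different monic linear polynomials, so they give different values of $A_{11}[i,i]=\lim_{s\to\infty}(s-D_{ii}/\delta)$ for both $i$.

For (c), take $t$ copies of Example~\ref{ex:pair} with $(k,r)=(1,2)$ and $h-t$ copies with $(k,r)=(1,1)$. Then $g=h+t$, $j=2h$ and $h+g-j=t$, while $\#\cO=3^t2^{h-t}=2^h(3/2)^t$.
\end{IEEEproof}

\begin{example}
We now find all minimal realizations of the function studied in \cite{YSWG},
\[
[Q~|~P]=\left[\begin{array}{ccc|c}
0&\frac1{s+2}&\frac1{s+3}&\frac1{s+4}\\
\frac1{s+1}&0&\frac1{s+3}&\frac1{s+4}\\
\frac1{s+1}&\frac1{s+2}&0&\frac1{s+4}
\end{array}\right].
\]
It has $\deg G=4$ and $h=3$ \cite{YSWG}. Thus $g=2$, and Theorem~\ref{th:count} allows at most ten families.

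Let $S_\lambda$ be the set of rows that have a pole at $\lambda$. Since $\pi(I)=4=\deg G$, the matrix $M$ has no finite zeros. It therefore has a polynomial right inverse, and so does every set of its rows. It follows that the largest pole order at $\lambda$ among the maximal minors of the rows in $J$ is $1$ if $J$ meets $S_\lambda$, and $0$ otherwise. If $N_i$ vanishes to order $v_i\in\mathbb{Z}$ at $\lambda$, the number of poles of $NM$ at $\lambda$ is then
\[
\max_{J\subseteq\{1,2,3\}}\Bigl(\min\{1,\#(J\cap S_\lambda)\}-\sum_{i\in J}v_i\Bigr).
\]
The matrix $N$ is locked exactly when, at every $\lambda$, each $i$ lies in one maximizing set and outside another. This happens exactly when $v$ is zero or the indicator vector of $S_\lambda$. The locked matrices thus correspond to the sets $\Lambda\subseteq\{-1,-2,-3,-4\}$ of cancelled poles, and
\[
c=4+\sum_{\lambda\in\Lambda}(\#S_\lambda-1)-\#\bigcup_{\lambda\in\Lambda}S_\lambda .
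\]
This equals $3$ for the four singletons and for the three pairs in $\{-1,-2,-3\}$, and for no other $\Lambda$. There are exactly seven families.

The singletons give the four choices of constant $R$ that were found in \cite{YSWG}. The pairs give three further families. For instance, $\Lambda=\{-1,-2\}$ gives
\[
sI-R=\diag\Bigl(s+2,\ s+1,\ \frac{(s+1)(s+2)}{s-a}\Bigr),\qquad a\in\mathbb{R},
\]
and the hidden eigenvalues are $-3$, $-4$ and $a$. Every real number is thus a hidden eigenvalue of some minimal realization of this example.
\end{example}

\section{Conclusions}\label{sec:conclusions}
We have described all minimal realizations of an arbitrary dynamical structure function and bounded how much they can differ. When the transfer function has full row rank, minimality determines the self-loops of all but $2h$ measured states and leaves at most $\binom{2h}{h}$ families of networks. Both numbers are attained, so no procedure that relies on $[Q,P]$ and minimality alone can guarantee more.

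One gap remains. For transfer functions that only have no zero row, the largest finite number of minimal realizations with $h\ge1$ hidden states lies between $\binom{2h+1}{h}$ and $\frac23(9/2)^h$. These agree for $h=1$, and the exact growth rate is open.

\appendix
\noindent\textbf{Proof of the claim \eqref{eq:claim} in Step 4:}

\begin{IEEEproof}
Since $\cO$ is finite, its members are locked by Proposition~\ref{prop:param}. We use induction on the \emph{width} $|U_\cX|-|L_\cX|$. If the width is zero, then $\#\cX=1$ and the claim holds. Otherwise, let $\cX_1,\cX_2$ be as in Lemma~\ref{lem:split}(b). Both have smaller width than $\cX$, and $0\le\Delta_{\cX_1},\Delta_{\cX_2}\le\Delta_\cX$ by Lemma~\ref{lem:exchange}(a). There are three cases.

\emph{Case 1: $\Delta_\cX=0$.} Then $\Delta_{\cX_1}=\Delta_{\cX_2}=0$. We know that $h_{\cX_1}<h_\cX$, and we show that $h_{\cX_2}<h_\cX$ as well. If not, Lemma~\ref{lem:split}(a) gives $U_{\cX_2}=U_\cX$, so $J_{\cX_2}=J_\cX$ by \eqref{eq:J}. As $g_{\cX_2}<g_\cX$, we would have $\Delta_{\cX_2}<0$, which is impossible. By induction, each part has at most $2^{h_\cX-1}$ members, so $\#\cX\le2^{h_\cX}$.

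\emph{Case 2: $\Delta_{\cX_1}<\Delta_\cX$ and $\Delta_{\cX_2}<\Delta_\cX$.} By induction,
\[
\#\cX\le\bigl(2^{h_\cX-1}+2^{h_\cX}\bigr)(3/2)^{\Delta_\cX-1}=2^{h_\cX}(3/2)^{\Delta_\cX}.
\]

\emph{Case 3: one part $\cX'\in\{\cX_1,\cX_2\}$ has $\Delta_{\cX'}=\Delta_\cX>0$.} Write $L',U',J'$ for the data of $\cX'$. The set $J'$ is nonempty, because $\Delta_{\cX'}>0$ implies $\#\cX'\ge2$. For each $N\in\cX$, monotonicity of $\Delta$ gives $\Delta_{\cX'\cup\{N\}}=\Delta_{\cX'}$. By Lemma~\ref{lem:exchange}(b), the matrix
\[
\rho(N)=(N\vee L')\wedge U'
\]
belongs to $\cO$ and agrees with $N$ on $J'$. We bound the image and the fibers of $\rho:\cX\to\cO$ separately.

The image contains $\cX'$ and lies between $L'$ and $U'$. It therefore has the same greatest common divisor and least common multiple as $\cX'$. By induction,
\begin{equation}\label{eq:image}
\#\rho(\cX)\le2^{h_{\cX'}}(3/2)^{\Delta_\cX}.
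\end{equation}

Now fix $Y\in\rho(\cX)$, and let $\cZ=\rho^{-1}(Y)\cup\{Y\}$ and $\cW=\cX'\cup\cZ$. On $J'$, all members of $\cZ$ agree with $Y$. Outside $J'$, all members of $\cX'$ agree with $Y$. Since $Y\in\cZ$ and $L'\preceq Y\preceq U'$, we obtain
\[
U_\cZ\wedge U'=Y=L_\cZ\vee L',
\]
and $J_\cW$ is the disjoint union of $J'$ and $J_\cZ$. We also have $U_\cZ\vee U'=U_\cW$, $L_\cZ\wedge L'=L_\cW$, $\pi(Y)=h$ and $\zeta(Y)=g$. Lemma~\ref{lem:basic}(b), applied to $\pi$ and to $\zeta$, gives
\[
h_{\cX'}+h_\cZ\le h_\cW,\qquad g_{\cX'}+g_\cZ\le g_\cW,
\]
and hence $\Delta_{\cX'}+\Delta_\cZ\le\Delta_\cW$.

The set $\cW$ is contained in $\cX\cup\{Y\}$, which has the same greatest common divisor and least common multiple as $\cX$. Thus $h_\cW\le h_\cX$ and $\Delta_\cW\le\Delta_\cX=\Delta_{\cX'}$. It follows that $\Delta_\cZ=0$ and $h_\cZ\le h_\cX-h_{\cX'}$. Finally, $\cZ$ has smaller width than $\cX$, because it lies between $L_\cX$ and $U_\cX$ and its members agree on the nonempty set $J'\subseteq J_\cX$. By induction,
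\[
\#\rho^{-1}(Y)\le\#\cZ\le2^{h_\cX-h_{\cX'}} .
\]
Multiplying this bound by \eqref{eq:image} proves \eqref{eq:claim}.
\end{IEEEproof}

\begin{thebibliography}{9}
\bibitem{GW} J.~Gon\c{c}alves and S.~Warnick, ``Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~7, pp.~1670--1674, 2008.
\bibitem{Yeung} E.~Yeung, J.~Gon\c{c}alves, H.~Sandberg and S.~Warnick, ``The meaning of structure in interconnected dynamic systems,'' arXiv:1108.2755, 2011.
\bibitem{YSWG} Y.~Yuan, G.-B.~Stan, S.~Warnick and J.~Gon\c{c}alves, ``Minimal realization of the dynamical structure function and its application to network reconstruction,'' arXiv:1209.3808, 2012.
\bibitem{YGG} Y.~Yuan, K.~Glover and J.~Gon\c{c}alves, ``On minimal realisations of dynamical structure functions,'' \emph{Automatica}, vol.~55, 2015. Numbering refers to arXiv:1409.0072.
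\bibitem{TCNS} Y.~Yuan, A.~Rai, E.~Yeung, G.-B.~Stan, S.~Warnick and J.~Gon\c{c}alves, ``A minimal realization technique for the dynamical structure function of a class of LTI systems,'' \emph{IEEE Trans. Control Netw. Syst.}, doi:10.1109/TCNS.2015.2498468.
\bibitem{ES} P.~Erd\H{o}s and G.~Szekeres, ``A combinatorial problem in geometry,'' \emph{Compositio Math.}, vol.~2, pp.~463--470, 1935.
\bibitem{Hajnal} A.~Hajnal, ``A theorem on $k$-saturated graphs,'' \emph{Canad. J. Math.}, vol.~17, pp.~720--724, 1965.
\bibitem{LM} V.~E.~Levit and E.~Mandrescu, ``A set and collection lemma,'' \emph{Electron. J. Combin.}, vol.~21, no.~1, P1.40, 2014.
\bibitem{Kailath} T.~Kailath, \emph{Linear Systems}. Prentice-Hall, 1980.
\end{thebibliography}
\end{document}
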